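# A sharp Hölder threshold in the CLT for random quadratic forms based on sample means and sample covariance matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Take $n$ observations from a linear model whose i.i.d. entries have a finite fourth moment, and map them to $\mathbb R^p$ by a nonrandom matrix. Assume that the reduced covariance matrix is positive definite and that $p\to\infty$ with $p=O(n^{1-\eta})$ for some $\eta>0$. We study quadratic forms in the sample mean with weight matrix $\mathbb S_n^{-1}h(\log\mathbb S_n)$, where $\mathbb S_n$ is the sample covariance matrix and $h$ is bounded and Hölder continuous of order $\alpha\in(0,1)$. If $p=o(n^\alpha)$ and the normal-theory variance is of order $p$, these forms obey the same central limit theorem as for normal data. No whitening and no bound on the condition number are needed. The rate $p=o(n^\alpha)$ cannot be improved. For every entry law with nonzero third moment and every admissible sequence $p\ne o(n^\alpha)$, we construct reduction matrices for which the theorem fails for one fixed Weierstrass function, and we compute the bias. For $\alpha<1/2$, the failure occurs at $p\asymp n^\alpha$ with covariance matrices that converge to the identity.

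## 1. Introduction

Suppose that $q$-dimensional observations follow the model
$$y_j=\mu+\Gamma x_j,\qquad 1\le j\le n,$$
where $\Gamma$ is a $q\times m$ matrix and the entries of $x_1,\dots,x_n$ are i.i.d. and standardized. A nonrandom $p\times q$ matrix $U$ reduces them to $z_j=Uy_j$, with covariance matrix $\Sigma_p=U\Gamma\Gamma^\top U^\top$. Put
$$\bar z=\frac1n\sum_{j=1}^nz_j,\qquad \mathbb S_n=\frac1n\sum_{j=1}^n(z_j-\bar z)(z_j-\bar z)^\top .$$
Hotelling's $T^2$ and its spectrally regularized versions have the form
$$n(\bar z-U\mu)^\top f(\mathbb S_n)(\bar z-U\mu).\tag{1.1}$$
For normal data $\bar z$ and $\mathbb S_n$ are independent, so the smoothness of $f$ plays no role once we condition on $\mathbb S_n$.

For other data, the central limit theorems (CLTs) for (1.1) that we know of take $f$ analytic. Pan and Zhou [10] treated identity covariance with $p$ proportional to $n$. Li, Aue and Paul [7] allowed general covariance in that regime. Yang, Liu, Pan and Zhou [13] considered the reduction above with $q$ arbitrarily large and $p/n=O(n^{-\eta})$, after whitening the data by $\Sigma_p^{-1/2}$. For Hotelling's statistic itself, Li, Pan and Zhou [8] recently found sharp tail conditions. With a nonrandom vector in place of the sample mean, see Bai, Miao and Pan [2] for analytic $f$ and Yang [12] for $f$ with a Hölder continuous derivative.

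We ask how far the setting of [13] extends when analyticity and whitening are both dropped. The answer is an exact trade-off between smoothness and dimension. For skewed entries, the normal-theory CLT holds for all nondegenerate weights of Hölder order $\alpha\in(0,1)$ and all reductions if and only if $p=o(n^\alpha)$. Thus, when $p/n\asymp n^{-\eta}$, every exponent $\alpha>1-\eta$ suffices and $\alpha=1-\eta$ does not. Unlike the obstruction in [8], this one is present for bounded entries.

The example works as follows. If the population eigenvalues are well separated, each sample eigenvalue follows the sample variance of one coordinate, which fluctuates on the scale $n^{-1/2}$. Skewness correlates this variance with the mean of the same coordinate. A Hölder function can vary by $n^{-\alpha/2}$ on that scale, so the $p$ coordinates can produce a bias of order $pn^{-\alpha/2}$, against a standard deviation of order $\sqrt p$. Most of our work is to prove that no reduction and no covariance matrix can do worse.

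That proof combines a cancellation, which comes from the residuals summing to zero, with a leave-one-out argument in the manner of Stein's method. It also uses two ideas from operator theory. The first is to split a Hölder function into dyadic frequencies and factorize the divided differences, as in Aleksandrov and Peller [1]. Koltchinskii [5] applied such methods to Gaussian covariance functionals. The second is the logarithmic bound for triangular truncation [6].

Section 2 states the results, and Section 3 derives the two theorems from two lemmas. The remaining proofs are in Appendices A.1–A.5.

## 2. CLT for random quadratic forms and its sharpness

**Assumption.** We use the conditions of [13]. All dimensions and matrices may depend on $n$.

*(A.1) The entries of $(x_1,\dots,x_n)=(X_{ij})_{m\times n}$ are i.i.d. with a fixed law satisfying $EX_{11}=0$, $EX_{11}^2=1$ and $EX_{11}^4<\infty$.*

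*(A.2) $p\le q\le m$, the matrices $U$ and $\Gamma$ are nonrandom, and $\Sigma_p\succ0$.*

*(A.3) $p\to\infty$ and $p/n=O(n^{-\eta})$ for some $\eta\in(0,1)$.*

Condition (A.2) fixes no scale for the eigenvalues, so we measure smoothness on the logarithmic scale. For bounded $h:\mathbb R\to\mathbb R$, let $f_h(x)=h(\log x)/x$ for $x>0$ and $f_h(0)=0$. Then $h\equiv1$ gives Hotelling's statistic. Let $C^\alpha$ be the class of bounded $h$ with $\sup_{u\neq v}|h(u)-h(v)|/|u-v|^\alpha<\infty$. On a compact subinterval of $(0,\infty)$, every Hölder function of order $\alpha$ equals $f_h$ for some $h\in C^\alpha$. Define
$$Q_n(h)=n(\bar z-U\mu)^\top f_h(\mathbb S_n)(\bar z-U\mu)-\operatorname{tr}\{\Sigma_pf_h(\mathbb S_n)\},\qquad \omega_n^2(h)=2\operatorname{tr}\{h(\log\Sigma_p)^2\}.$$
For normal data, the subtracted trace is the conditional mean given $\mathbb S_n$. Let $Q_n^0(h)$ be $Q_n(h)$ with $\mathbb S_n$ replaced by $\Sigma_p$, and write
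$$b_n=pn^{-\alpha/2}.$$

**Theorem 1.** *Assume (A.1)–(A.3), and let $0<\alpha<1$ and $h\in C^\alpha$. Then $Q_n(h)=O_P(\sqrt p+b_n)$. If $p=o(n^\alpha)$, then $Q_n(h)=Q_n^0(h)+o_P(\sqrt p)$. If in addition $\liminf\omega_n^2(h)/p>0$, then*
$$Q_n(h)/\omega_n(h)\xrightarrow{d}N(0,1).\tag{2.1}$$

For the lower bound we use the Weierstrass function
$$h_\alpha(u)=1+\sum_{r\ge0}2^{-r\alpha}(1-\cos2^ru).$$
It belongs to $C^\alpha$ and is at least $1$, so $\omega_n^2(h_\alpha)\asymp p$. Put
$$\kappa=EX_{11}^3,\qquad\nu=EX_{11}^4-1,\qquad t_r=2^r/\sqrt n,\qquad A_n=\sum_{r\ge0}t_r^{2-\alpha}e^{-\nu t_r^2/2}.$$
If $\kappa\neq0$, then $\nu\ge\kappa^2>0$ and $A_n$ stays between two positive constants.

**Theorem 2.** *Assume (A.1) with $\kappa\ne0$ and (A.3). Let $0<\alpha<1$ and $p\le q\le m$. There are $U$ and $\Gamma$ satisfying (A.2) such that*
$$Q_n(h_\alpha)=Q_n^0(h_\alpha)+\kappa^2A_nb_n+o_P(\sqrt p+b_n),\tag{2.2}$$
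*and $Q_n^0(h_\alpha)/\omega_n(h_\alpha)\xrightarrow{d}N(0,1)$. If $p=o(\sqrt n/\log^2n)$, they can be chosen so that $\|\Sigma_p-I_p\|\to0$.*

**Corollary 1.** *Assume (A.1) with $\kappa\neq0$ and (A.3), and let $0<\alpha<1$. Then (2.1) holds for all $h\in C^\alpha$ with $\inf h>0$ and all $U,\Gamma$ satisfying (A.2) if and only if $p=o(n^\alpha)$. If $p/n^\alpha\to\infty$, the example of Theorem 2 has $Q_n(h_\alpha)/\omega_n(h_\alpha)\to+\infty$ in probability.*

The centering and scaling can be computed without knowing $\Sigma_p$. Let $\mathbb S_{nj}=\mathbb S_n-(z_j-\bar z)(z_j-\bar z)^\top/(n-1)$. Define $\hat Q_n(h)$ by replacing the trace in $Q_n(h)$ with
$$\frac1n\sum_{j=1}^n(z_j-U\mu)^\top f_h(\mathbb S_{nj})(z_j-U\mu),$$
and let $\hat\omega_n^2(h)=2\operatorname{tr}[\{\mathbb S_nf_h(\mathbb S_n)\}^2]$.

**Proposition 1.** *Assume (A.1)–(A.3), and let $0<\alpha<1$ and $h\in C^\alpha$. Then $\hat Q_n(h)=Q_n(h)+o_P(\sqrt p+b_n)$ and $\hat\omega_n^2(h)=\omega_n^2(h)+o_P(p)$. Hence (2.1) and Corollary 1 hold for $\hat Q_n/\hat\omega_n$ under the same conditions.*

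**Remark 1.** Theorem 1 of [13] needs a correction. Its first statistic divides the quadratic form by the squared norm of the whitened mean and subtracts $f(1)$. For $f\equiv1$ this is identically zero, although the stated limiting variance is $2$. The stated covariance belongs to the undivided form. Indeed, let $g=\sqrt n\,\Sigma_p^{-1/2}(\bar z-U\mu)$ and $W=\Sigma_p^{-1/2}\mathbb S_n\Sigma_p^{-1/2}$, and apply our Theorem 1 to the reduction $\Sigma_p^{-1/2}U$. Since $\|W-I_p\|\to0$ in probability (Lemma A.4), we get
$$\frac{g^\top f(W)g-\operatorname{tr}f(W)}{\sqrt p}=f(1)\frac{\|g\|^2-p}{\sqrt p}+o_P(1)$$
whenever $f$ is Hölder of order $\alpha$ near $1$ and $p=o(n^\alpha)$. Any $\alpha>1-\eta$ covers the whole range (A.3).

**Remark 2.** The necessity in Corollary 1 is over all covariance matrices allowed by (A.2). Outside the range $p=o(\sqrt n/\log^2n)$ our example is ill conditioned. We do not claim necessity when $\Sigma_p$ is exactly $I_p$ or when $\kappa=0$.

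## 3. Outline of the proofs

Throughout, $n$ is large, $\Sigma=\Sigma_p$ and $I=I_p$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Constants $C$ do not depend on the dimensions, on $U$ and $\Gamma$, or on the parameters $L$ and $\varepsilon$ below.

Let $B=\Sigma^{-1/2}U\Gamma$, so that $BB^\top=I$. Write
$$s_j=Bx_j,\qquad g=\frac1{\sqrt n}\sum_js_j,\qquad d_j=s_j-\frac g{\sqrt n},\qquad W=\frac1n\sum_jd_jd_j^\top,$$
$$g_j=g-\frac{s_j}{\sqrt n},\qquad W_j=W-\frac{d_jd_j^\top}{n-1}.$$
Then $\mathbb S_n=\Sigma^{1/2}W\Sigma^{1/2}$. The matrix $nW_j$ is the centered sum of squares of the sample without $s_j$, so $(g_j,W_j)$ is independent of $s_j$. Put
$$\mathcal W=\{V:\tfrac14I\preceq V\preceq n^{10}I\},\qquad\Omega=\{W,W_1,\dots,W_n\in\mathcal W\}.$$
Lemma A.4 shows that $P(\Omega^c)=O(n^{-9})$.

For $V\in\mathcal W$, let $\Sigma^{1/2}V\Sigma^{1/2}$ have eigenvalues $e^{u_1}\ge\dots\ge e^{u_p}$ and orthonormal eigenvectors $\mathbf v_k$. Set $w_k=e^{-u_k/2}\Sigma^{1/2}\mathbf v_k$. Then $w_k^\top Vw_l=\delta_{kl}$ and $\sum_kw_kw_k^\top=V^{-1}$. Define
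$$F_h(V)=\Sigma^{1/2}f_h(\Sigma^{1/2}V\Sigma^{1/2})\Sigma^{1/2}=\sum_kh(u_k)w_kw_k^\top,$$
and set $F_h(V)=0$ for $V\notin\mathcal W$. In both cases
$$\|F_h(V)\|\le4\|h\|_\infty,\qquad F_h(V)VF_h(V)=F_{h^2}(V).\tag{3.1}$$
Also $F_h(I)=h(\log\Sigma)$. On $\Omega$ we have $Q_n(h)-Q_n^0(h)=R(h)$, where
$$R(h)=g^\top Gg-\operatorname{tr}G,\qquad G=F_h(W)-F_h(I).$$
The map $h\mapsto R(h)$ is linear, and (3.1) gives
$$E|R(h)|\le10p\|h\|_\infty.\tag{3.2}$$

For $L\ge1$, let $\mathcal H_k(L)$ be the class of $h\in C^k(\mathbb R)$ with $\|h^{(i)}\|_\infty\le L^i$ for $0\le i\le k$. Write
$$\Lambda=L+\log n,\qquad\rho=\min\{1,\Lambda\sqrt{p/n}\,\log n\}.$$

**Lemma 1.** *Under (A.1)–(A.3), for $1\le L\le\sqrt n$ and $h\in\mathcal H_4(L)$,*
$$E|R(h)|\le C\big(\rho^{1/4}\sqrt p+\Lambda p/\sqrt n\big).$$

For the example, take $\Gamma=(I_q,0)$ and $U=(\operatorname{diag}(\sigma_1^{1/2},\dots,\sigma_p^{1/2}),0)$. Then $\Sigma=\operatorname{diag}(\sigma_k)$ and $B=(I_p,0)$. Put
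$$\xi_k=\frac1{\sqrt n}\sum_jX_{kj},\qquad\zeta_k=\frac1{\sqrt n}\sum_j(X_{kj}^2-1),$$
so that $g=(\xi_1,\dots,\xi_p)^\top$. In the example, $u_k$ and $w_k$ refer to $V=W$ and are set to zero off $\Omega$.

**Lemma 2.** *Under (A.1) and (A.3), there are nonrandom $\sigma_k>0$, integers $r_n\ge0$ with $2^{r_n}=o(\sqrt n)$, and nonrandom $\theta_k\in2\pi2^{-r_n}\mathbb Z$ such that, for every $\varepsilon>0$,*
$$\max_{k\le p}P\Big(|\sqrt n(u_k-\theta_k)-\zeta_k|+|(w_k^\top g)^2-\xi_k^2|>\varepsilon\Big)\to0.$$
*If $p=o(\sqrt n/\log^2n)$, one can also have $\max_k|\sigma_k-1|\to0$.*

### 3.1. Low and high frequencies

Let $h_{(r)}\in\mathcal H_4(2^r)$ for $r\ge0$, and let $0<\varepsilon\le1$. By (A.3), $\rho\to0$ for each fixed $L$, and $p\log n/\sqrt n=o(\sqrt p)$. Lemma 1 and dominated convergence in $r$ give
$$\sum_{r:\,t_r\le\varepsilon}2^{-r\alpha}E|R(h_{(r)})|\le o(\sqrt p)+\frac{Cp}{\sqrt n}\sum_{r:\,t_r\le\varepsilon}2^{r(1-\alpha)}\le o(\sqrt p)+C\varepsilon^{1-\alpha}b_n.\tag{3.3}$$
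By (3.2),
$$\sum_{r:\,t_r>1/\varepsilon}2^{-r\alpha}E|R(h_{(r)})|\le C\varepsilon^\alpha b_n.\tag{3.4}$$

**Proof of Theorem 1.** Take a smooth compactly supported probability density $\varphi$, and let $\varphi_r(u)=2^r\varphi(2^ru)$. Then
$$h=h*\varphi_0+\sum_{r\ge1}h*(\varphi_r-\varphi_{r-1})$$
uniformly. The $i$th derivative of $\varphi_r-\varphi_{r-1}$ has integral zero, support within $O(2^{-r})$ of the origin, and $L^1$ norm $O(2^{ri})$. Hence $h=C\sum_r2^{-r\alpha}h_{(r)}$ with $h_{(r)}\in\mathcal H_4(2^r)$. By (3.3) and (3.4) with $\varepsilon=1$,
$$E|R(h)|\le o(\sqrt p)+Cb_n.$$
Moreover $E\,Q_n^0(h)^2\le Cp$ by (B.1) below, and $b_n/\sqrt p=(p/n^\alpha)^{1/2}$. This proves the first two assertions.

With $H=h(\log\Sigma)$,
$$Q_n^0(h)=\frac1n\sum_j(s_j^\top Hs_j-\operatorname{tr}H)+\frac2n\sum_{i<j}s_i^\top Hs_j.$$
The first term has variance $O(p/n)$. For the second, apply Lemma A.3 to the kernel $K(x,y)=x^\top Hy$. By (B.1),
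$$EK^2=\operatorname{tr}H^2,\qquad E\tilde K^2=\operatorname{tr}H^4\le Cp,\qquad EK^4\le C(\operatorname{tr}H^2)^2.$$
So $Q_n^0(h)/\omega_n(h)\xrightarrow{d}N(0,1)$ whenever $\liminf\omega_n^2(h)/p>0$. This last step does not need $p=o(n^\alpha)$. ∎

### 3.2. Frequencies of order $\sqrt n$

**Proof of Theorem 2.** Use the matrices of Lemma 2. The CLT for $Q_n^0(h_\alpha)$ has just been proved. Let $c_r(u)=\cos2^ru$, which lies in $\mathcal H_4(2^r)$. Fix $\varepsilon\in(0,1)$ and consider the boundedly many $r$ with $\varepsilon<t_r\le1/\varepsilon$. On $\Omega$,
$$Q_n(c_r)=\sum_k\cos(2^ru_k)\{(w_k^\top g)^2-\|w_k\|^2\}.$$
We make three replacements in this sum.

First, $w_k^\top Ww_k=1$ and $\|W-I\|=o_P(1)$, so $\max_k|\|w_k\|^2-1|=o_P(1)$.

Second, the positive part $\{\xi_k^2-(w_k^\top g)^2\}_+$ is at most $\xi_k^2$, which is bounded in $L^2$. By Lemma 2 its mean tends to zero uniformly in $k$. On $\Omega$ we also have
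$$\sum_k\{(w_k^\top g)^2-\xi_k^2\}=g^\top(W^{-1}-I)g=o_P(p).$$
Therefore $\sum_k|(w_k^\top g)^2-\xi_k^2|=o_P(p)$.

Third, $r\ge r_n$ for large $n$, so $2^r\theta_k\in2\pi\mathbb Z$. Lemma 2 and the Cauchy–Schwarz inequality give
$$\max_kE\big[|\cos(2^ru_k)-\cos(t_r\zeta_k)|\,|\xi_k^2-1|\big]\to0.$$

It follows that
$$Q_n(c_r)=\sum_k\cos(t_r\zeta_k)(\xi_k^2-1)+o_P(p).$$
The summands are i.i.d. with bounded variance. The pair $(\xi_1,\zeta_1)$ converges in law to a centered normal pair $(\xi,\zeta)$ with variances $1,\nu$ and covariance $\kappa$. By uniform integrability and Gaussian integration by parts,
$$E\cos(t\zeta_1)(\xi_1^2-1)\to E\cos(t\zeta)(\xi^2-1)=-\kappa^2t^2e^{-\nu t^2/2}.$$
The convergence is locally uniform in $t$, since the left side has a uniformly bounded derivative. As $Q_n^0(c_r)=O_P(\sqrt p)$, we obtain
$$-2^{-r\alpha}R(c_r)=\kappa^2t_r^{2-\alpha}e^{-\nu t_r^2/2}\,b_n+o_P(b_n).$$

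Now $h_\alpha$ is a constant minus $\sum_r2^{-r\alpha}c_r$, and $E|R(1)|=o(\sqrt p)$ by Lemma 1. The remaining frequencies are covered by (3.3) and (3.4), and their terms in $A_n$ sum to $O(\varepsilon)$. Thus $R(h_\alpha)-\kappa^2A_nb_n$ is the sum of an $o_P(b_n)$ term and a term whose $L^1$ norm is at most
$$o(\sqrt p)+C(\varepsilon^{1-\alpha}+\varepsilon^\alpha)b_n.$$
Letting $n\to\infty$ and then $\varepsilon\to0$ proves (2.2). ∎

**Proof of Corollary 1.** Sufficiency is Theorem 1. If $p\ne o(n^\alpha)$, pass to a subsequence on which $\kappa^2A_nb_n/\omega_n(h_\alpha)\to a\in(0,\infty]$. By (2.2), $Q_n(h_\alpha)/\omega_n(h_\alpha)$ converges along it to $N(a,1)$ if $a<\infty$, and to $+\infty$ in probability otherwise. If $p/n^\alpha\to\infty$, then $a=\infty$ along the whole sequence. ∎

## Appendices

### A.1. Some lemmas

**Lemma A.1** (Tropp [11]). *Let $S_j$ be independent centered symmetric $p\times p$ random matrices, $p\ge2$. With an absolute constant $C$,*
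$$E\Big\|\sum_jS_j\Big\|^2\le C(\log p)\Big\|\sum_jES_j^2\Big\|+C(\log p)^2E\max_j\|S_j\|^2.$$

**Lemma A.2** (Oliveira [9]). *Let $a_1,\dots,a_N\in\mathbb R^p$ be i.i.d. with $Ea_1a_1^\top=I$ and $E(b^\top a_1)^4\le K\|b\|^4$ for all $b$. There is an absolute constant $C$ such that, if $0<\delta<1$ and $N\ge CK\{p+\log(2/\delta)\}$, then $N^{-1}\sum_ia_ia_i^\top\succeq\frac34I$ with probability at least $1-\delta$.*

**Lemma A.3** (Hall [3]). *Let $s_1,\dots,s_n$ be i.i.d., and let $K=K_n$ be a symmetric kernel with $E\{K(s_1,s_2)\mid s_1\}=0$. Put $\tilde K(x,y)=EK(s_1,x)K(s_1,y)$. Suppose that, with the kernels evaluated at $(s_1,s_2)$, we have $0<EK^2<\infty$ and $(E\tilde K^2+n^{-1}EK^4)/(EK^2)^2\to0$. Then $\sum_{i<j}K(s_i,s_j)/(n^2EK^2/2)^{1/2}\xrightarrow{d}N(0,1)$.*

**Lemma A.4.** *Assume (A.1)–(A.3). For $s=s_1$ or $s=g$, and any nonrandom symmetric $A$,*
$$E(s^\top As-\operatorname{tr}A)^2\le C\|A\|_F^2,\qquad\text{and}\qquad E(s^\top As)^2\le C(\operatorname{tr}A)^2\ \text{ if }A\succeq0.\tag{B.1}$$
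*Moreover,*
$$E\|W-I\|^2+E\|W_1-I\|^2\le C\frac pn\log^2n,\qquad P(\Omega^c)=O(n^{-9}).\tag{B.2}$$

*Proof.* With $H=B^\top AB$ we have $\operatorname{tr}H=\operatorname{tr}A$, $\|H\|_F=\|A\|_F$ and
$$\operatorname{Var}(x_1^\top Hx_1)=2\|H\|_F^2+(EX_{11}^4-3)\sum_iH_{ii}^2.$$
The same computation applies to $n^{-1/2}\sum_jx_j$, whose entries are i.i.d. and standardized with bounded fourth moment. This gives (B.1). In particular, $\|s_1\|$, $\|g\|$, $\|g_1\|$ and $\|d_1\|$ have fourth moments $O(p^2)$.

For a unit vector $b$, (B.1) and the Cauchy–Schwarz inequality give $E\|s_1\|^2(b^\top s_1)^2\le Cp$. Also
$$E\max_j\|s_j\|^4\le2p^2+2n\operatorname{Var}\|s_1\|^2\le Cnp.$$
Apply Lemma A.1 to $S_j=(s_js_j^\top-I)/n$. The corrections $gg^\top/n$ and $d_1d_1^\top/(n-1)$ have mean squared norm $O(p^2/n^2)$. The first bound in (B.2) follows.

Let $N=\lfloor(n-1)/2\rfloor$ and $a_i=(s_{2i}-s_{2i+1})/\sqrt2$. Since $(x-c)^2+(y-c)^2\ge(x-y)^2/2$, we have $nW_1\succeq\sum_{i\le N}a_ia_i^\top$. By Lemma A.2, $W_1\succeq\frac14I$ with probability at least $1-2e^{-cn}$ for some $c>0$. Finally, $W_j\preceq W$ and $P(\operatorname{tr}W>n^{10})\le pn^{-10}$. A union bound completes the proof. ∎

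### A.2. A factorization of divided differences

Let $\sigma_1,\dots,\sigma_p$ be the eigenvalues of $\Sigma$. By the min–max principle, the numbers $u_k$ attached to any $V\in\mathcal W$ lie in the nonrandom set
$$\mathcal J=\bigcup_k[\log\sigma_k-\log4,\ \log\sigma_k+10\log n].$$
On $\mathcal J$ the integer part $\lfloor v\rfloor$ takes at most $n^2$ values. Put
$$K_h(u,v)=\frac{e^vh(u)-e^uh(v)}{e^u-e^v},$$
extended by continuity to $u=v$.

**Lemma A.5.** *Let $k\in\{0,2\}$, $L\ge1$ and $h\in\mathcal H_{k+2}(L)$. There are Borel functions $\phi_l,\chi_l$, $l\ge1$, such that*
$$K_h(u,v)=\sum_l\phi_l(u)\chi_l(v),\qquad\sum_l\chi_l(v)^2\le C\Lambda^2\qquad(u\in\mathbb R,\ v\in\mathcal J),$$
*and $\sum_lc_l\phi_l\in\mathcal H_k(L)$ for every finitely supported $(c_l)$ with $\sum_lc_l^2\le1$. In particular, $\sum_l\phi_l(u)^2\le1$.*

*Proof.* Let $\tau(x)=1/(1+e^x)$. Since $1/(e^x-1)=1/\sinh x-\tau(x)$,
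$$K_h(u,v)=a(u,v)-\tau(u-\lfloor v\rfloor)\{h(u)-h(v)\}-h(v),\tag{B.3}$$
where
$$a(u,v)=\frac{h(u)-h(v)}{u-v}\Big[\frac{u-v}{\sinh(u-v)}+(u-v)\{\tau(u-\lfloor v\rfloor)-\tau(u-v)\}\Big].$$
Finitely many factorizations can be concatenated and rescaled, so we treat the terms of (B.3) separately. The last term is already a product.

*The term $a$.* Give the Sobolev space $H^{k+1}(\mathbb R)$ the norm
$$\|\phi\|_*^2=\sum_{i=0}^{k+1}L^{1-2i}\|\phi^{(i)}\|_{L^2}^2.$$
Its unit ball lies in $\mathcal H_k(L)$, because $\phi^{(i)}(u)^2\le L\|\phi^{(i)}\|_{L^2}^2+L^{-1}\|\phi^{(i+1)}\|_{L^2}^2$.

The square bracket in $a$ and each of its $u$-derivatives are bounded uniformly in $u$ and $v$. For the difference quotient, use the formula $\int_0^1h'(v+t(u-v))\,dt$ when $|u-v|\le1/L$, and Leibniz's rule otherwise. This gives
$$|\partial_u^ia(u,v)|\le CL^i\min\{L,|u-v|^{-1}\},\qquad0\le i\le k+1.$$
Hence $\|a(\cdot,v)\|_*\le CL$. Take for $(\phi_l)$ an orthonormal basis of this space, and for $\chi_l(v)$ the coefficients of $a(\cdot,v)$.

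*The middle term.* Let $n_1<\dots<n_N$ be the values of $\lfloor v\rfloor$ on $\mathcal J$, and let $n_0=-\infty$. For each dyadic block $\mathcal B=\{b2^j+1,\dots,(b+1)2^j\}\subset\{1,\dots,N\}$, set
$$\tau_{\mathcal B}(u)=-\int_{n_{b2^j}}^{n_{(b+1)2^j}}\tau'(u-t)\,dt.$$
Blocks of equal length give nonoverlapping intervals of integration, so
$$\sum_{\mathcal B}\tau_{\mathcal B}^{(i)}(u)^2\le(1+\log_2N)\|\tau^{(i+1)}\|_{L^1}^2\le C\log n,\qquad i\le2.$$
Every initial segment of $\{1,\dots,N\}$ is a disjoint union of at most $1+\log_2N$ blocks. Thus $\tau(u-\lfloor v\rfloor)=\sum_{\mathcal B}\tau_{\mathcal B}(u)\epsilon_{\mathcal B}(v)$, where $\epsilon_{\mathcal B}(v)\in\{0,1\}$ and $\sum_{\mathcal B}\epsilon_{\mathcal B}(v)\le C\log n$. Use the pairs $(h\tau_{\mathcal B},-\epsilon_{\mathcal B})$ and $(\tau_{\mathcal B},h\epsilon_{\mathcal B})$. Divide the first members by $C\sqrt{\log n}$ and multiply the second members by the same number. The squares of the second members then sum to at most $C\log^2n$. ∎

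For these functions, (3.1) gives, for every $V$ and every vector $b$,
$$\sum_l\|F_{\phi_l}(V)b\|^2\le4\sum_lb^\top F_{\phi_l^2}(V)b\le16\|b\|^2,\qquad\sum_l\|F_{\phi_l}(V)\|_F^2\le16p,\tag{B.4}$$
$$\sum_l\|F_{\chi_l}(V)b\|^2\le4\sum_lb^\top F_{\chi_l}(V)VF_{\chi_l}(V)b\le C\Lambda^2\|b\|^2.\tag{B.5}$$

**Lemma A.6.** *Let $V,V'\in\mathcal W$. For $h,\phi_l,\chi_l$ as in Lemma A.5,*
$$F_h(V)-F_h(V')=\sum_lF_{\phi_l}(V')(V-V')F_{\chi_l}(V).\tag{B.6}$$
*Consequently, every $h\in\mathcal H_2(L)$ satisfies*
$$\|F_h(V)-F_h(V')\|\le C\Lambda\|V-V'\|,\tag{B.7}$$
$$|\operatorname{tr}F_h(V)-\operatorname{tr}F_h(V')|\le C\Lambda\|b\|^2\qquad\text{if }V-V'=bb^\top.\tag{B.8}$$

*Proof.* Let $S=\Sigma^{1/2}V\Sigma^{1/2}$, and use primes for the objects attached to $V'$. We have
$$\mathbf v_i'^\top\{f_h(S)-f_h(S')\}\mathbf v_k=\{f_h(e^{u_k})-f_h(e^{u_i'})\}\,\mathbf v_i'^\top\mathbf v_k,\qquad\mathbf v_i'^\top(S-S')\mathbf v_k=(e^{u_k}-e^{u_i'})\,\mathbf v_i'^\top\mathbf v_k.$$
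Also $K_h(u,v)$ is $e^{u+v}$ times the divided difference of $f_h$ at $e^u,e^v$. Therefore
$$F_h(V)-F_h(V')=\sum_{i,k}K_h(u_i',u_k)\,w_i'w_i'^\top(V-V')w_kw_k^\top,$$
which is (B.6). Bounds (B.7) and (B.8) follow from Lemma A.5 with $k=0$, (B.4), (B.5) and the Cauchy–Schwarz inequality. ∎

### A.3. Proof of Lemma 1

Use Lemma A.5 with $k=2$. Write $R=R(h)$ and
$$F=F_h(W),\qquad F_j=F_h(W_j),\qquad G_j=F_j-F_h(I),$$
$$\Phi_l=F_{\phi_l}(W),\qquad\Phi_{lj}=F_{\phi_l}(W_j),\qquad\Psi_l=F_{\chi_l}(W).$$
By (B.7), $\|G_1\|\le\min\{5,C\Lambda\|W_1-I\|\}$. This also holds if $W_1\notin\mathcal W$, since then $\|W_1-I\|\ge3/4$. By (B.2),
$$E\|G_1\|^4\le C\rho^2.\tag{B.9}$$
On $\Omega$, (B.6) reads
$$F-F_j=\frac1{n-1}\sum_l\Phi_{lj}d_jd_j^\top\Psi_l.\tag{B.10}$$
Let $\beta_j=\{\sum_l(d_j^\top\Psi_lg)^2\}^{1/2}$. By (B.5), $\sum_j\beta_j^2=n\sum_lg^\top\Psi_lW\Psi_lg\le Cn\Lambda^2\|g\|^2$. Exchangeability gives
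$$E\beta_j^2\le C\Lambda^2p.\tag{B.11}$$

**First step: the cancellation.** Put $T=n^{-1/2}\sum_jd_j^\top(F-F_j)g$. Since $\sum_jd_j=0$, we have $\sum_jd_j^\top\Psi_lg=0$ for each $l$. Hence, on $\Omega$,
$$T=\frac1{\sqrt n(n-1)}\sum_j\sum_l\big(d_j^\top\Phi_{lj}d_j-\operatorname{tr}\Phi_l\big)\,d_j^\top\Psi_lg.$$
Split the factor in parentheses as
$$-n^{-1/2}(d_j+s_j)^\top\Phi_{lj}g+(s_j^\top\Phi_{lj}s_j-\operatorname{tr}\Phi_{lj})+\operatorname{tr}(\Phi_{lj}-\Phi_l).$$
Regard each part as a sequence in $l$. We claim that on $\Omega$ its $\ell^2$ norm has second moment $O(p)$.

- By (B.4), the first norm is at most $4n^{-1/2}\|d_j+s_j\|\|g\|$, whose second moment is $O(p^2/n)$.
- For the second, condition on $W_j$ and use (B.1) and (B.4).
- The third norm is the supremum of $|\operatorname{tr}F_\phi(W_j)-\operatorname{tr}F_\phi(W)|$ over $\phi=\sum_lc_l\phi_l$, with $(c_l)$ a finitely supported unit vector. Each such $\phi$ lies in $\mathcal H_2(L)$. By (B.8) the norm is at most $C\Lambda\|d_j\|^2/n$, whose second moment is $O(p^2/n)$ because $\Lambda\le2\sqrt n$.

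The Cauchy–Schwarz inequality and (B.11) now give
$$E|T|1_\Omega\le C\Lambda p/\sqrt n.\tag{B.12}$$

**Second step: reduction to conditionally centered terms.** Let
$$\ell_j=s_j^\top G_jg_j,\qquad D_j=g^\top(F-F_j)g-\operatorname{tr}(F-F_j).$$
For each $j$ we have $R=g^\top G_jg-\operatorname{tr}G_j+D_j$. Using $F-F_j=G-G_j$ and $\sum_jd_j=0$,
$$-T=\frac1{\sqrt n}\sum_jd_j^\top G_jg=\frac1{\sqrt n}\sum_j\ell_j+\frac1n\sum_js_j^\top G_js_j-\frac1n\sum_jg^\top G_jg.$$
Combining these identities gives
$$R=\frac1{\sqrt n}\sum_j\ell_j+T+\frac1n\sum_j(s_j^\top G_js_j-\operatorname{tr}G_j)+\frac1n\sum_jD_j.\tag{B.13}$$
By (B.1) and (B.9),
$$E|s_1^\top G_1s_1-\operatorname{tr}G_1|\le C\sqrt{\rho p}.\tag{B.14}$$

To bound $D_1$, set $Y=\{\sum_l(s_1^\top\Phi_{l1}g_1)^2\}^{1/2}$ and $Z=\|s_1\|^2+\|g_1\|^2$. Given $(g_1,W_1)$, the variable $Y^2$ is a nonnegative quadratic form in $s_1$ whose matrix has trace at most $16\|g_1\|^2$. So (B.1) and (B.9) yield
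$$EY^4+EZ^2+E\ell_1^4\le Cp^2,\qquad E\ell_1^2=E\|G_1g_1\|^2\le C\rho p.\tag{B.15}$$
Direct expansion gives
$$g^\top\Phi_{l1}d_1=\Big(1-\frac2n\Big)s_1^\top\Phi_{l1}g_1+\frac1{\sqrt n}\Big\{\Big(1-\frac1n\Big)s_1^\top\Phi_{l1}s_1-g_1^\top\Phi_{l1}g_1\Big\}.$$
By (B.4), this sequence has $\ell^2$ norm at most $Y+4Z/\sqrt n$. Also $\|d_1\|^2\le2Z$. By (B.10) and (B.8),
$$|D_1|\le\frac Cn\{(Y+Z/\sqrt n)\beta_1+\Lambda Z\}\quad\text{on }\Omega.\tag{B.16}$$
Hence $E|D_1|1_\Omega\le C\Lambda p/n$.

By (3.1), the $L^2$ norms of $T$ and $D_1$ are $O(p\sqrt n)$, so their expectations over $\Omega^c$ are $O(pn^{-4})$ in absolute value. From (B.12)–(B.14) we conclude that
$$E\Big|R-\frac1{\sqrt n}\sum_j\ell_j\Big|\le C\mathcal E,\qquad\mathcal E:=\sqrt{\rho p}+\Lambda p/\sqrt n.\tag{B.17}$$

**Third step: a bounded test function.** Let $\psi(x)=x/\max\{|x|,\sqrt p\}$. It is bounded by $1$ and has Lipschitz constant $p^{-1/2}$. The variable $R_1=g_1^\top G_1g_1-\operatorname{tr}G_1$ is a function of $(g_1,W_1)$, so $E\ell_1\psi(R_1)=0$. Since $R$ is symmetric in the observations, (B.17) gives
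$$ER\psi(R)\le C\mathcal E+\sqrt n\,E\big[|\ell_1|\,|\psi(R)-\psi(R_1)|\big].\tag{B.18}$$

Let $\Omega'=\Omega\cap\{Z\le3\sqrt{np}\}$. We have $EZ\le2p$, and (B.1) gives $\operatorname{Var}Z\le Cp$. Hence $P(\Omega'^c)\le C/n$. By Hölder's inequality and (B.15), the event $\Omega'^c$ contributes at most $C\sqrt p\,n^{-1/4}$ to the last term of (B.18). This is $O(\mathcal E)$ because $\rho\ge n^{-1/2}$.

Next, $R-R_1=D_1+2\ell_1/\sqrt n+s_1^\top G_1s_1/n$. On $\Omega'$, (B.16) therefore gives
$$|R-R_1|\le\frac Cn\{(Y+\sqrt p)\beta_1+\Lambda Z\}+\frac{2|\ell_1|}{\sqrt n}.$$
Apply Hölder's inequality with exponents $4,4,2$ to $|\ell_1|(Y+\sqrt p)\beta_1$, and use (B.11) and (B.15). The contribution of $\Omega'$ is at most
$$C\sqrt{\frac np}\Big(\frac{\Lambda p^{3/2}}n+\frac{\rho p}{\sqrt n}\Big)\le C\mathcal E.$$

Thus $ER\psi(R)\le C\mathcal E$. Since $|x|\le x\psi(x)+\{\sqrt p\,x\psi(x)\}^{1/2}$, Jensen's inequality gives
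$$E|R|\le C\mathcal E+C(\sqrt p\,\mathcal E)^{1/2}\le C\sqrt p\,(\rho^{1/4}+a+\sqrt a),\qquad a=\Lambda\sqrt{p/n}.$$
If $a\ge1$, then $\sqrt a\le a$. If $a<1$, then $a\le\rho$ and $\sqrt a\le\rho^{1/4}$. This proves Lemma 1. ∎

### A.4. Proof of Lemma 2

We work on $\Omega$ and write $\lambda_k=e^{u_k}$. All $o_P$ and $O_P$ terms are uniform in $k$, in the sense of the lemma.

**General $p$.** For a positive integer $J$, take
$$r_n=0,\qquad\theta_k=-2\pi Jk,\qquad\sigma_k=e^{\theta_k}/(1-k/n).$$
Let $W=MM^\top$ be the Cholesky factorization, with $M$ lower triangular. The matrix $M^\top\Sigma M$ has eigenvalues $\lambda_k$ and unit eigenvectors $o_k=M^\top w_k$.

Fix $n$ and the data, and let $J\to\infty$. The $k$th exterior power of $M^\top\Sigma M$, divided by $\sigma_1\cdots\sigma_k$, converges to $(M_{11}\cdots M_{kk})^2$ times the projection onto $e_1\wedge\dots\wedge e_k$. Here $e_i$ is the $i$th coordinate vector. Comparing top eigenvalues and eigenvectors for successive $k$, we get $\lambda_k/\sigma_k\to M_{kk}^2$ and $o_ko_k^\top\to e_ke_k^\top$. The event $\Omega$ does not depend on $J$. We may therefore choose a nonrandom $J=J_n$ so large that, on $\Omega$ minus an event of probability at most $1/n$,
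$$|u_k-\log(\sigma_kM_{kk}^2)|+|(w_k^\top g)^2-(M^{-1}g)_k^2|\le1/n\qquad\text{for all }k.\tag{B.19}$$

Let $\mathbf r_k=(X_{k1},\dots,X_{kn})^\top$, and let $P_k$ be the projection onto the span of $\mathbf 1,\mathbf r_1,\dots,\mathbf r_{k-1}$. It is independent of $\mathbf r_k$ and has rank $k$ on $\Omega$. We have $nM_{kk}^2=\|\mathbf r_k\|^2-\mathbf r_k^\top P_k\mathbf r_k$. Given $P_k$, the last form has mean $\operatorname{tr}P_k$ and variance $O(k)$. Hence
$$M_{kk}^2=1-\frac kn+\frac{\zeta_k}{\sqrt n}+O_P\Big(\frac{\sqrt p}n\Big),\qquad\log(\sigma_kM_{kk}^2)=\theta_k+\frac{\zeta_k+o_P(1)}{\sqrt n}.$$

Let the subscript $<$ denote the first $k-1$ coordinates. Then
$$(M^{-1}g)_k=M_{kk}^{-1}\big(\xi_k-W_{k,<}W_{<,<}^{-1}g_<\big).$$
Given the first $k-1$ rows, with $W_{<,<}$ invertible, the subtracted term is linear in $\mathbf r_k$. Its conditional mean is zero, and its conditional variance is $g_<^\top W_{<,<}^{-1}g_</n$. On $\Omega$ this is at most $4\|g\|^2/n=o_P(1)$. So $(M^{-1}g)_k=\xi_k+o_P(1)$. Together with (B.19), this proves the first assertion.

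**The case $p=o(\sqrt n/\log^2n)$.** Here we weight the perturbation by the spectral gaps, as in relative perturbation theory [4]. Choose $r_n$ so that $\Delta=2\pi2^{-r_n}$ satisfies $\log^2n\le\sqrt n\,\Delta<2\log^2n$. Put $\theta_k=-k\Delta$ and $\sigma_k=e^{\theta_k}$. Since $p\Delta\to0$,
$$\max_k|\sigma_k-1|\to0,\qquad|\sigma_k-\sigma_l|\ge|k-l|\Delta/2.$$

Fix $k$. Let $S'$ and $\Sigma'$ be $\mathbb S_n$ and $\Sigma$ with row and column $k$ deleted. Let $b$ be the $k$th column of $\mathbb S_n$ and $g'$ the vector $\Sigma^{1/2}g$, each with its $k$th entry deleted. Set $D=\operatorname{diag}(|\sigma_l-\sigma_k|^{-1/2})_{l\ne k}$. Then
$$\|D\|^2\le\operatorname{tr}D^2\le C\Delta^{-1}\log n=o(\sqrt n).$$
Each entry of $\mathbb S_n-\Sigma$ has second moment $O(1/n)$. Taking expectations of squared Frobenius norms gives
$$\|D(S'-\Sigma')D\|=o_P(1),\qquad\|Db\|^2=o_P(n^{-1/2}),\qquad\|Dg'\|^2=o_P(n^{1/2}).\tag{B.20}$$

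For $|x-\sigma_k|\le\Delta/8$, the diagonal entries of $D(x-\Sigma')D$ have modulus at least $3/4$. So, on the event $\|D(S'-\Sigma')D\|\le1/4$,
$$(x-S')^{-1}=DN(x)D\quad\text{with }\|N(x)\|\le2,$$
and $x-S'$ has the same inertia as $x-\Sigma'$. Now
$$(\mathbb S_n)_{kk}=\sigma_k(1+\zeta_k/\sqrt n-\xi_k^2/n)=\sigma_k+o_P(\Delta).$$
Hence, with probability tending to one, the continuous function $x-(\mathbb S_n)_{kk}-b^\top(x-S')^{-1}b$ changes sign on this interval. Its zero is an eigenvalue of $\mathbb S_n$. By the inertia statement and Cauchy interlacing, that eigenvalue is $\lambda_k$ and is simple. Thus
$$|\lambda_k-(\mathbb S_n)_{kk}|\le2\|Db\|^2=o_P(n^{-1/2}),$$
which gives $\sqrt n(u_k-\theta_k)=\zeta_k+o_P(1)$.

An eigenvector for $\lambda_k$ has $k$th entry $1$ and remaining entries $a=DN(\lambda_k)Db$. By (B.20), $\|a\|=o_P(1)$ and $a^\top g'=o_P(1)$. Therefore
$$(w_k^\top g)^2=\frac{(\sigma_k^{1/2}\xi_k+a^\top g')^2}{\lambda_k(1+\|a\|^2)}=\xi_k^2+o_P(1).\qquad∎$$

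### A.5. Proof of Proposition 1

First let $h\in\mathcal H_4(L)$ with any $L\ge1$, and put $H=F_h(I)$. On $\Omega$,
$$Q_n(h)-\hat Q_n(h)=\frac1n\sum_j(s_j^\top G_js_j-\operatorname{tr}G_j)+\frac1n\sum_j(s_j^\top Hs_j-\operatorname{tr}H)+\frac1n\sum_j\operatorname{tr}(F_j-F).$$
The proof of (B.14) did not use $L\le\sqrt n$. So (B.14), (B.1), (B.8) and (3.1) bound the $L^1$ norm on $\Omega$ by
$$C\big(\sqrt{\rho p}+\sqrt{p/n}+p\min\{1,\Lambda/n\}\big).$$
For $h\in C^\alpha$, sum this bound over the decomposition in the proof of Theorem 1. The total is $o(\sqrt p)+O(pn^{-\alpha})=o(\sqrt p+b_n)$.

Finally, order the $\sigma_k$ decreasingly. The min–max principle and $\|W-I\|=o_P(1)$ give $\max_k|u_k-\log\sigma_k|=o_P(1)$. Since $h^2$ is uniformly continuous, $\hat\omega_n^2(h)=\omega_n^2(h)+o_P(p)$. ∎

## References

[1] Aleksandrov, A. B. and Peller, V. V. (2010). Operator Hölder–Zygmund functions. *Adv. Math.* **224**, 910–966.

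[2] Bai, Z. D., Miao, B. Q. and Pan, G. M. (2007). On asymptotics of eigenvectors of large sample covariance matrix. *Ann. Probab.* **35**, 1532–1572.

[3] Hall, P. (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators. *J. Multivariate Anal.* **14**, 1–16.

[4] Jirak, M. and Wahl, M. (2023). Relative perturbation bounds with applications to empirical covariance operators. *Adv. Math.* **412**, 108808.

[5] Koltchinskii, V. (2021). Asymptotically efficient estimation of smooth functionals of covariance operators. *J. Eur. Math. Soc.* **23**, 765–843.

[6] Kwapień, S. and Pełczyński, A. (1970). The main triangle projection in matrix spaces and its applications. *Studia Math.* **34**, 43–68.

[7] Li, H., Aue, A. and Paul, D. (2020). High-dimensional general linear hypothesis tests via non-linear spectral shrinkage. *Bernoulli* **26**, 2541–2571.

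[8] Li, Y., Pan, G. and Zhou, W. (2026). When is Hotelling's $T^2$ asymptotically $F$-distributed? arXiv:2610.12903.

[9] Oliveira, R. I. (2016). The lower tail of random quadratic forms with applications to ordinary least squares. *Probab. Theory Related Fields* **166**, 1175–1194.

[10] Pan, G. M. and Zhou, W. (2011). Central limit theorem for Hotelling's $T^2$ statistic under large dimension. *Ann. Appl. Probab.* **21**, 1860–1910.

[11] Tropp, J. A. (2016). The expected norm of a sum of independent random matrices: an elementary approach. In *High Dimensional Probability VII*, 173–202. Birkhäuser.

[12] Yang, F. (2020). Linear spectral statistics of eigenvectors of anisotropic sample covariance matrices. arXiv:2005.00999.

[13] Yang, W., Liu, Y., Pan, G. and Zhou, W. (2022). CLT for random quadratic forms based on sample means and sample covariance matrices. arXiv:2210.11215.
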